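# THE SENSOR–MEMORY TRADE-OFF IN LINEAR SAMPLED-DATA BOUNDARY CONTROL OF 1-D PARABOLIC PDES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic showed that boundary feedback for a 1-D linear parabolic PDE can be sampled in time when the whole state profile is measured. This paper determines, up to constant factors, how far the measurement can also be sampled in space. We consider linear controllers of order $n$ with constant gains, which read $N$ point sensors, act through a Zero-Order-Hold, and must work for every sufficiently fine sampling schedule. Let $m$ be the number of open-loop modes that decay no faster than a prescribed rate. For every regular Sturm-Liouville plant, the rate can be achieved only if $N(n+1)\ge c_*m$. It is achieved, with suitably placed sensors, whenever $N(n+1)\ge C_*m$. The constants depend only on the plant. No bounds on the gains, the sensor spacing or the sampling period are claimed.

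## 1. Introduction

A digital controller reads finitely many numbers at each sampling time and stores finitely many numbers until the next one. For boundary control of parabolic Partial Differential Equations (PDEs), sampling in time was treated by Karafyllis and Krstic [9]. They proved that the reduced model design, and the backstepping design with Dirichlet actuation, remain exponentially stabilizing under Zero-Order-Hold (ZOH) for all sufficiently fine schedules. Both designs use the entire state profile. Simultaneous sampling in space and time was left in [9] for future work.

Several designs with partial measurements are now available. Sampled-data PDE observers were developed in [8,16]. Finite-dimensional compensators with boundary control and point observation go back at least to [4], and constructive versions were given in [6,11,13]. These results guarantee stability when the controller order is sufficiently large. Memoryless feedback from many point sensors was used in [1,5] with in-domain actuation, and coarse-grid boundary controllers were examined numerically in [2]. To our knowledge, it has not been determined how many sensors are needed for a given controller order.

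We answer this question for the whole class of plants considered in [9], with Dirichlet, Neumann or Robin actuation. For linear controllers with constant gains, $N$ freely placed point sensors and $n$ states, we prove that:

- a decay rate that requires $m$ modes to be moved cannot be achieved for all fine schedules unless $N(n+1)\ge c_*m$ (Theorem 3.1), and
- every pair $(N,n)$ with $N(n+1)\ge C_*m$ is sufficient (Theorem 3.2).

Thus sensors and controller states multiply. For example, $O(\sqrt m)$ sensors and $O(\sqrt m)$ states are enough, and the two numbers cannot both be of smaller order.

The closest analogue is finite-dimensional. By the theorem of Brasch and Pearson [3], the condition $N(n+1)\ge m$ allows pole placement for a generic single-input plant with $m$ states and $N$ outputs. Applied to a truncation of the PDE, that theorem gives no control of the spillover into the remaining modes. Parameter counting does not give the lower bound either, because stabilization does not prescribe the individual poles. A lower bound of a related kind, on the number of delays needed to stabilize a chain of integrators, was proved in [12].

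Section 2 describes the controllers and reduces the problem to the location of the zeros of an entire function. The main results are stated and discussed in Section 3 and proved in Section 4. Section 5 gives explicit bounds for an example, and Section 6 lists open questions. Auxiliary results are proved in the Appendix.

**Notation.**

* $x[t]$ is the profile $z\mapsto x(t,z)$. The norms are $\|f\|_r=(\int_0^1r|f|^2dz)^{1/2}$ and $\|f\|_\infty=\max_{[0,1]}|f|$.
* For functions of $z$ and a parameter, a prime denotes the derivative with respect to $z$.
* $c,C$ are positive constants that depend only on the plant and may change from line to line.

## 2. Boundary Control With Sampling in Space and Time

Let $p\in C^1([0,1])$ and $r,q\in C^0([0,1])$ be real functions with $p,r>0$. Consider the plant

$$\frac{\partial x}{\partial t}=Lx:=\frac{(px')'-qx}{r},\qquad b_1x(t,0)+b_2x'(t,0)=0,\qquad a_1x(t,1)+a_2x'(t,1)=u(t),\tag{2.1}$$

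where $(a_1,a_2)$ and $(b_1,b_2)$ are non-zero real pairs. Let $A$ be the operator $-L$ with homogeneous boundary conditions. Let $\lambda_1<\lambda_2<\dots$ be its eigenvalues and $\phi_k$ its orthonormal eigenfunctions. Define

$$m(\sigma):=\#\{k:\lambda_k\le\sigma\}.$$

It is classical that $ck^2\le\lambda_k\le Ck^2$ for large $k$. Moreover, $\|\phi_k\|_\infty^2\le C(1+\|\phi_k'\|_r)\le Ck$. Hence Assumption (H) of [9], namely

$$\sum_{\lambda_k>0}\lambda_k^{-1}\|\phi_k\|_\infty<\infty,\tag{2.2}$$

holds automatically.

Let $N\ge1$ and $n\ge0$ be integers. An *$(N,n)$-controller* consists of points $z_1,\dots,z_N\in(0,1)$ and a real $(1+n)\times(N+n)$ matrix $K$. It has a state $w\in\mathbb R^n$, reads $y(t)=(x(t,z_j))_{j=1}^N$, and acts by

$$\begin{bmatrix}u(t)\\ \dot w(t)\end{bmatrix}=K\begin{bmatrix}y(\tau_i)\\ w(\tau_i)\end{bmatrix},\qquad t\in[\tau_i,\tau_{i+1}).\tag{2.3}$$

Here $0=\tau_0<\tau_1<\dots$, with $\tau_i\to\infty$, is the sampling schedule. The case $n=0$ is memoryless feedback.

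For $x[0]=x_0\in C^0([0,1])$ and $w(0)=w_0$, the solution is constructed step by step using [9, Corollary 2.2]. That result provides a unique solution which is continuous in the norm $\|\cdot\|_r$, is classical between sampling times, and has $x[t]\in C^2([0,1])$ for $t>0$. By [9, (4.18)], its Fourier coefficients satisfy $\dot x_k+\lambda_kx_k=g_ku$ for certain constants $g_k$.

**Definition 2.1:** *A controller achieves the rate $\sigma\in\mathbb R$ if there exist $G,T>0$ such that*

$$\|x[t]\|_r+|w(t)|\le Ge^{-\sigma t}\left(\|x_0\|_\infty+|w_0|\right),\qquad t\ge0,\tag{2.4}$$

*for all initial data and all schedules with $\sup_i(\tau_{i+1}-\tau_i)\le T$.*

This is the stability property of [9], except that $x_0$ is measured in the sup norm, because the first sample reads its point values.

For $s\in\mathbb C$, let $\varphi(\cdot,s)$ solve $L\varphi=s\varphi$ with $\varphi(0,s)=b_2$ and $\varphi'(0,s)=-b_1$. Set

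$$\Delta(s):=a_1\varphi(1,s)+a_2\varphi'(1,s).$$

These are entire functions of $s$ of order at most $1/2$. The zeros of $\Delta$ are the numbers $-\lambda_k$, and they are simple. Let $\vec\varphi(s)$ be the column with entries $\varphi(z_j,s)$, and let

$$\mathcal M(s):=\begin{bmatrix}\Delta(s)&0\\0&sI_n\end{bmatrix}-K\begin{bmatrix}\vec\varphi(s)&0\\0&I_n\end{bmatrix}.$$

The *characteristic function* $F=\det\mathcal M$ has the form

$$F(s)=P_0(s)\Delta(s)-\sum_{j=1}^NP_j(s)\varphi(z_j,s),\tag{2.5}$$

where $P_0,\dots,P_N$ are real polynomials of degree at most $n$ and $P_0$ is monic of degree $n$. Every such function comes from an $(N,n)$-controller: realize the row $(P_j/P_0)_{j=1}^N$ in observer canonical form.

**Proposition 2.2:** *(a) If $F$ has no zero with $\operatorname{Re}s\ge-\sigma$, then the controller achieves the rate $\sigma$.*

*(b) If the controller achieves the rate $\sigma$, then $F$ has no zero with $\operatorname{Re}s>-\sigma$.*

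The proof is in the Appendix.

## 3. The Number of Sensors and Controller States

### 3.I. The Lower Bound

**Theorem 3.1:** *For every plant (2.1) there exists $c_*>0$ with the following property. If an $(N,n)$-controller achieves a rate $\sigma\in\mathbb R$, then*

$$N(n+1)\ge c_*\,m(\sigma).$$

### 3.II. A Matching Design

**Theorem 3.2:** *For every plant (2.1) there exists $C_*>0$ with the following property. For every $\sigma\in\mathbb R$ and all integers $N\ge1$, $n\ge0$ with*

$$N(n+1)\ge C_*\,m(\sigma),$$

*there is an $(N,n)$-controller that achieves the rate $\sigma$.*

### 3.III. Discussion of the Main Results

Let $\sigma^*(N,n)$ be the supremum of the rates achieved by $(N,n)$-controllers. Since $\lambda_k$ is of order $k^2$, the two theorems give

$$c\,N^2(n+1)^2\le\sigma^*(N,n)\le C\,N^2(n+1)^2$$

whenever $N(n+1)$ is sufficiently large.

Replacing $q$ by $q-\lambda r$ translates both the spectrum and the class of functions (2.5). The proofs therefore give the same $c_*,C_*$ for all $\lambda\in\mathbb R$. For this family of increasingly unstable plants, the product $N(n+1)$ needed for stabilization is of the order of the number of unstable modes.

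Theorem 3.1 allows arbitrary gains and sensor positions. Theorem 3.2 uses this freedom: its sensors form tight clusters, its gains may be very large, and its sampling period may be very small.

## 4. Proofs of Main Results

By Proposition 2.2, both theorems follow from statements about the zeros of the functions (2.5). We first simplify the equation for $\varphi$.

For a large real $s_0$, let $\varrho$ be a solution of $L\varrho=s_0\varrho$ without zeros in $[0,1]$, chosen as follows. If $b_2\ne0$, take $\varrho=\varphi(\cdot,s_0)$. If $b_2=0$, take $\varrho(0)=1$, $\varrho'(0)=0$. Divide $\varphi$ by $\varrho$, use a multiple of $\int_0^z(p\varrho^2)^{-1}$ as the new space variable on $[0,1]$, and translate $s$ by $s_0$. These operations preserve the form (2.5) and the mode count. After a constant rescaling of $\varphi$, we may assume that

$$\varphi''=s\,r(z)\varphi,\qquad(\varphi,\varphi')(0,s)=(1,0)\ \text{ or }\ (0,1),\tag{4.1}$$

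with a new continuous $r>0$ and a new pair $(a_1,a_2)\neq0$. Thus $L=r^{-1}d^2/dz^2$. We extend $r$ by the constant $r(1)$ to $z>1$.

The first auxiliary result collects elementary estimates. It is proved in the Appendix.

**Lemma 4.1:** *(i) For $|\arg s|\le2\pi/3$, $|s|\ge C$ and $z\in[0,1]$,*

$$|\varphi(z,s)|+|s|^{-1/2}|\varphi'(z,s)|\le Ce^{-c(1-z)\sqrt{|s|}}\,|\Delta(s)|.\tag{4.2}$$

*(ii) For $\omega\ne0$ with $|\arg\omega|\le\pi/4$, the equation $\chi''=\omega^2r\chi$ has a unique solution $\chi(\cdot,\omega)$ on $[0,\infty)$ that decays at infinity and satisfies*

$$\chi(z,\omega)\varphi'(z,\omega^2)-\chi'(z,\omega)\varphi(z,\omega^2)=1.$$

*It is analytic in $\omega$ and has no zeros. The function $\theta:=-\chi'/\chi$ satisfies $c|\omega|\le|\theta|\le C|\omega|$. For $\omega>0$ we have $\chi>0$, $\theta>0$ and $\theta_\omega\ge c_0$, where $c_0>0$ depends only on the plant.*

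It follows from (4.2) that every function (2.5) satisfies

$$\frac{F(s)}{s^n\Delta(s)}\to1\qquad\text{as }|s|\to\infty,\quad|\arg s|\le2\pi/3.\tag{4.3}$$

Taking $z=0$ in (4.2) also gives $\ln|\Delta(\omega^2)|\ge c\omega$ for large real $\omega$.

We will use Taylor's formula for $L_\beta:=L+\beta$, where $\beta\ge0$. Let $f$ be a function with $L_\beta^jf\in C^2$ for all $j$. Its *Taylor polynomial of order $M$ at $a$* is the solution $\tilde f$ of $L_\beta^M\tilde f=0$ for which $L_\beta^j(f-\tilde f)$ and its derivative vanish at $a$ for $j<M$. For $M=0$, this means $\tilde f=0$.

We have $f-\tilde f=V^ML_\beta^Mf$, where $V$ is the Volterra inverse of $L_\beta$ with zero Cauchy data at $a$. The kernel of $V$ is bounded by $C|z-t|e^{C\sqrt\beta|z-t|}$. Hence

$$|f(z)-\tilde f(z)|\le\frac{(C|z-a|)^{2M}}{(2M)!}\,e^{C\sqrt\beta|z-a|}\max|L_\beta^Mf|,\tag{4.4}$$

where the maximum is taken between $a$ and $z$. For $\beta=0$ and $f=\varphi(\cdot,s)$, the formula reads

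$$\varphi(\cdot,s)=\sum_{j<M}s^j\Big(\varphi(a,s)\,V^j1+\varphi'(a,s)\,V^j(\cdot-a)\Big)+s^MV^M\varphi(\cdot,s).\tag{4.5}$$

The next lemma explains why sensors and controller states multiply.

**Lemma 4.2:** *Let $a\in(0,1]$, let $\nu,k\ge1$ be integers, and let $U_0,U_1$ be real polynomials of degree less than $\nu k$. For every $\varepsilon>0$ there exist $2\nu$ points $t_i\in[a,a+\varepsilon]$ and real polynomials $S_i$ of degree less than $k$ such that, for all $s\in\mathbb C$,*

$$\Big|U_0(s)\varphi(a,s)+U_1(s)\varphi'(a,s)-\sum_{i=1}^{2\nu}S_i(s)\varphi(t_i,s)\Big|\le\varepsilon(1+|s|)^{\nu k}\max_{[a,a+\varepsilon]}|\varphi(\cdot,s)|.$$

**Proof:** Let $M=\nu k$ and let $\delta>0$ be small. Consider the quantities

$$\delta^{2j}s^j\varphi(z,s),\qquad\delta^{2j+1}s^j\varphi'(z,s).$$

Let $\mathbf a\in\mathbb C^{2M}$ list them for $z=a$ and $j<M$. Let $\mathbf b\in\mathbb C^{2M}$ list them for $z=a,a+\delta,\dots,a+(\nu-1)\delta$ and $j<k$.

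Write (4.5) in the variable $(z-a)/\delta$. Applying the rescaled operators $L^j$ and $\frac d{dz}L^j$ for $j<k$, we obtain

$$\mathbf b=H_\delta\,\mathbf a+O\big(|\delta^2s|^M\max|\varphi|\big)$$

uniformly in $s$ and $\delta$, where the real matrix $H_\delta$ does not depend on $s$.

Since $r$ is continuous, $H_\delta$ converges as $\delta\to0$ to the corresponding matrix for the constant coefficient $r(a)$. Up to diagonal scalings, this is the matrix of Hermite interpolation by polynomials of degree less than $2M$ at $\nu$ nodes of multiplicity $2k$. It is invertible. Therefore

$$\mathbf a=H_\delta^{-1}\mathbf b+O\big(|\delta^2s|^M\max|\varphi|\big).$$

The powers of $\delta$ in $\mathbf a$ are at most $2M-1$. Hence, up to an error $O(\delta|s|^M\max|\varphi|)$, the function $U_0\varphi(a,s)+U_1\varphi'(a,s)$ is a real linear combination of the functions $s^j\varphi(a+i\delta,s)$ and $s^j\varphi'(a+i\delta,s)$ with $i<\nu$ and $j<k$.

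Fix a small $\delta$. Then replace each $\varphi'(a+i\delta,s)$ by a forward difference quotient with step $\delta_1$. By (4.1), the additional error is $O(\delta_1(1+|s|)^k\max|\varphi|)$. A sufficiently small $\delta_1$ gives the claim. ◁

We also need a rule of signs. Its proof, given in the Appendix, combines Lemma 4.2 with the classical arguments of Sturm and Liouville and of the theory of Chebyshev systems [10].

**Lemma 4.3:** *Let $F$ or $-F$ be of the form (2.5), and let $D:=2(N+1)(n+1)$. Let $\mu$ be a positive continuous function on a compact interval $I\subset(0,\infty)$. Then*

$$F(s)-\int_Ir(z)\mu(z)\varphi(z,s)\,dz$$

*changes sign at most $2D$ times on $s>0$.*

**Proof of Theorem 3.1:** The case $\sigma\le1$ is covered by taking $c_*$ small. Let $\sigma=R^2$ with $R>1$, and suppose that $F$ has no zero with $\operatorname{Re}s>-R^2$. We show that $R\le CD$. This gives $m(\sigma)\le CD\le4CN(n+1)$, as required. Changing the sign of $F$ if necessary, we assume that $F>0$ on $[0,\infty)$.

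*Step 1: A curve of saddle points.* By Hadamard's theorem, $F'/F=\sum_k(s-s_k)^{-1}$, where the $s_k$ are the zeros of $F$. This function has positive real part for $\operatorname{Re}s>-R^2$. The Schwarz–Pick lemma gives, for real $s_1>0$,

$$\Big|\frac{F'}F(s)\Big|\le\frac{1+t}{1-t}\,\frac{F'}F(s_1),\qquad t=\Big|\frac{s-s_1}{s+s_1+2R^2}\Big|.$$

Let $\Phi(\omega):=\ln F(\omega^2)$. It follows that $|\Phi'(\omega)|\le C\Phi'(\omega_0)$ for $\omega_0>0$ and $|\omega-\omega_0|\le\omega_0/2$. It also follows that

$$\Phi'(\delta R)\le2\delta\,\Phi'(R),\qquad0<\delta\le1.\tag{4.6}$$

Define

$$\Psi(z,\omega):=\ln\big(2\omega F(\omega^2)\chi(z,\omega)\big)=\Phi(\omega)+\ell(\omega)-\int_0^z\theta(t,\omega)\,dt,$$

where $\ell(\omega)=\ln(2\omega\chi(0,\omega))$. By (4.1), $\chi(0,\omega)$ equals $1/\theta(0,\omega)$ or $1$. Lemma 4.1 and Cauchy's estimates give, for $|\omega-\omega_0|\le\omega_0/4$ and $j=1,2,3$,

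$$|\Phi^{(j)}(\omega)|\le C\Phi'(\omega_0)\omega_0^{1-j},\qquad|\ell^{(j)}(\omega)|\le C\omega_0^{-j},\qquad|\partial_\omega^j\theta|\le C\omega_0^{1-j}.\tag{4.7}$$

For $\omega>0$ we have $-C\le\partial_z\Psi_\omega\le-c_0$. Let $\bar z(\omega)$ be the unique zero of $\Psi_\omega(\cdot,\omega)$ if $\Psi_\omega(0,\omega)>0$, and let $\bar z(\omega)=0$ otherwise. Where $\bar z$ is positive, it is $C^1$ with derivative $\Psi_{\omega\omega}/\theta_\omega$. The function $Z(\omega):=\max(\bar z(\omega),1/\omega)$ is locally Lipschitz and satisfies

$$cZ(\omega)\le\Phi'(\omega)+1/\omega\le CZ(\omega).\tag{4.8}$$

*Step 2: The saddle point moves slowly.* Let $\omega_0>0$ be such that $z_0:=\bar z(\omega_0)\ge1/\omega_0$ and $\alpha:=\Psi_{\omega\omega}(z_0,\omega_0)>0$. We claim that

$$\alpha^3\omega_0^4\le CDz_0^2.\tag{4.9}$$

By (4.7) and (4.8), $\alpha\le Cz_0/\omega_0$. Moreover, for $|\omega-\omega_0|\le\omega_0/4$,

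$$|\Psi_{\omega\omega}(z,\omega)-\alpha|\le Cz_0\omega_0^{-2}|\omega-\omega_0|+C\omega_0^{-1}|z-z_0|.$$

Put $b:=\varepsilon\alpha\omega_0^2/z_0$ and consider the set

$$|\omega-\omega_0|\le3b,\qquad|z-z_0|\le2\alpha b/c_0.\tag{4.10}$$

Fix $\varepsilon>0$, depending only on the plant, so small that on this set $z>0$, $|\omega-\omega_0|\le\omega_0/4$ and $|\Psi_{\omega\omega}-\alpha|\le\alpha/100$. Let $X:=\alpha b^2$. The claim is equivalent to $X\le CD$, so we may assume that $X$ exceeds a large constant.

We add a small oscillation to $\Psi$. Let

$$f(\omega):=e^{-X/20}\cos\frac{X(\omega-\omega_0)}{100b},\qquad\tilde\Psi:=\Psi+f.$$

Then $f'(\omega_0)=0$, and $|f''|\le10^{-4}\alpha Xe^{-X/50}\le\alpha/100$ on (4.10). Thus

$$\tilde\Psi_\omega(z_0,\omega_0)=0,\qquad|\tilde\Psi_{\omega\omega}-\alpha|\le\alpha/50\ \text{ on (4.10)}.$$

Since $\partial_z\tilde\Psi_\omega\le-c_0$ for real $\omega$, there exist $z_-<z_0<z_+$ in the range (4.10) with $\tilde\Psi_\omega(z_\pm,\omega_0\pm b)=0$. For each $z\in I:=[z_-,z_+]$, the function $\tilde\Psi(z,\cdot)$ has a unique critical point $\omega_z\in[\omega_0-b,\omega_0+b]$. For $|\eta-\omega_0|\le3b$,

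$$\Big|\tilde\Psi(z,\eta)-\tilde\Psi(z,\omega_z)-\frac\alpha2(\eta-\omega_z)^2\Big|\le\frac\alpha{100}|\eta-\omega_z|^2.\tag{4.11}$$

Define the real continuous function

$$\mu(z):=\frac1{2\pi i}\int_{\omega_0-2ib}^{\omega_0+2ib}e^{\tilde\Psi(z,\eta)}\,d\eta,\qquad z\in I.$$

We first show that $\mu>0$. Integrate along the polygonal path $\Gamma_z$ with vertices $\omega_0-2ib$, $\omega_z-2ib$, $\omega_z+2ib$, $\omega_0+2ib$, and divide by $e^{\tilde\Psi(z,\omega_z)}/2\pi$. By (4.11), the horizontal sides contribute at most $2be^{-X}=2\alpha^{-1/2}X^{1/2}e^{-X}$ in modulus. The contribution of the vertical side differs from $\int_{-2b}^{2b}e^{-\alpha t^2/2}dt$ by at most

$$\int_{\mathbb R}e^{-\alpha t^2/2}\big(e^{\alpha t^2/100}-1\big)dt\le\frac1{50}\sqrt{2\pi/\alpha}.$$

Since $X$ is large, $\mu$ is positive on $I$.

Next we compute the transform of $\mu$. Let $\omega$ be real with $|\omega-\omega_0|\le b/2$, and set

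$$W(z,\eta):=\chi(z,\eta)\varphi'(z,\omega^2)-\chi'(z,\eta)\varphi(z,\omega^2),\qquad h_\pm(\eta):=\frac{2\eta F(\eta^2)e^{f(\eta)}\,W(z_\pm,\eta)}{\omega^2-\eta^2}.$$

Then $W'=(\omega^2-\eta^2)r\chi(\cdot,\eta)\varphi(\cdot,\omega^2)$ and $W(z,\omega)=1$. Integrate in $z$ first, and then move the path of the $h_+$ term across the pole $\eta=\omega$. This gives

$$\begin{aligned}\int_Ir\mu\,\varphi(\cdot,\omega^2)\,dz&=\frac1{2\pi i}\int_{\Gamma_{z_-}}(h_+-h_-)\,d\eta\\&=F(\omega^2)e^{f(\omega)}+\frac1{2\pi i}\int_{\Gamma_{z_+}}h_+\,d\eta-\frac1{2\pi i}\int_{\Gamma_{z_-}}h_-\,d\eta.\end{aligned}$$

The functions $\varphi(\cdot,\omega^2)$ and $\varphi'(\cdot,\omega^2)$ are non-negative, and $|\theta(z,\eta)|\le C\theta(z,\omega)$. Therefore

$$|W(z,\eta)|\le C|\chi(z,\eta)|\big(\varphi'+\theta(z,\omega)\varphi\big)=C\frac{|\chi(z,\eta)|}{\chi(z,\omega)}.$$

On $\Gamma_{z_\pm}$ we have $|\eta-\omega|\ge b/2$, and (4.11) gives

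$$\operatorname{Re}\tilde\Psi(z_\pm,\eta)\le\tilde\Psi(z_\pm,\omega_0\pm b)\le\tilde\Psi(z_\pm,\omega)-X/10.$$

Hence $|h_\pm|\le Cb^{-1}F(\omega^2)e^{-X/10}$ on $\Gamma_{z_\pm}$. Each of these paths has length $6b$, so

$$\int_Ir\mu\,\varphi(\cdot,\omega^2)\,dz-F(\omega^2)=F(\omega^2)\Big(f(\omega)+O(e^{-X/10})\Big).$$

At the extreme points of $f$, the right-hand side has the sign of $f$. It therefore changes sign at least $X/(100\pi)-2$ times for $|\omega-\omega_0|\le b/2$. Lemma 4.3 gives $X\le CD$, which proves (4.9).

*Step 3: Integration over all frequencies.* By (4.9), $(Z^{1/3})'\le CD^{1/3}\omega^{-4/3}$ almost everywhere. Hence

$$Z(\omega_2)^{1/3}\le Z(\omega_1)^{1/3}+C(D/\omega_1)^{1/3},\qquad0<\omega_1<\omega_2.\tag{4.12}$$

By (4.6) and (4.8), there exists $\delta\in(0,1)$, depending only on the plant, with $Z(\delta R)\le Z(R)/8+C/R$. Inequality (4.12) with $\omega_1=\delta R$ and $\omega_2=R$ then gives $Z(R)\le CD/R$. A second application, with $\omega_1=R$, gives $Z(\omega)\le CD/R$ for all $\omega\ge R$. By (4.8), $\Phi'(\omega)\le CD/R$ for all $\omega\ge R$.

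On the other hand, (4.3) and the growth of $\Delta$ give $\Phi(\omega)\ge c\omega$ for large $\omega$. Therefore $R\le CD$. ◁

**Proof of Theorem 3.2:** If $m(\sigma)=0$, take $F=(s+|\sigma|+1)^n\Delta$.

Otherwise, let $\Lambda=C_0m(\sigma)$, where $C_0$ is a sufficiently large constant. Then $\sigma<\lambda_{m(\sigma)+1}<\Lambda^2/2$. Since $m(\Lambda^2)\le C\Lambda$, there exists $\bar\sigma\in[\Lambda^2/2,\Lambda^2]$ at distance at least $1$ from every $\lambda_k$. We will construct a function (2.5) that has no zero with $\operatorname{Re}s\ge-\bar\sigma$ and uses at most

$$1+\frac{C_2\Lambda}{n+1}\tag{4.13}$$

sensors, where $C_2$ depends only on the plant. With $C_*=2C_0C_2$, the number of sensors is then at most $1+\lfloor N/2\rfloor\le N$. Unused sensors receive zero gains.

*Step 1: An estimate on the line $\operatorname{Re}s=-\bar\sigma$.* We claim that on this line

$$\Big|\frac{\varphi(z,s)}{\Delta(s)}\Big|\le C\Lambda^4\exp\Big(-c(1-z)\max\big(\sqrt{|s|}-2\Lambda,0\big)\Big).\tag{4.14}$$

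For $|s|\ge2\bar\sigma$, this follows from (4.2).

For $|s|<2\bar\sigma$, fix a function $\xi\in C^2([0,1])$ that satisfies the boundary conditions with $u=1$. Then $\varphi/\Delta=\xi+(s+A)^{-1}(L-s)\xi$. Since $A$ is self-adjoint, the choice of $\bar\sigma$ gives $\|\varphi/\Delta\|_r\le C\Lambda^2$. Equation (4.1) gives $\|\varphi''/\Delta\|_r\le C\Lambda^4$. Hence $\|\varphi/\Delta\|_\infty\le C\Lambda^4$, which proves the claim.

*Step 2: A reduced model design.* We start from the state feedback that reflects the slow poles across the line $\operatorname{Re}s=-\bar\sigma$. Let

$$B(s):=\prod_{\lambda_k<\bar\sigma}\frac{s+2\bar\sigma-\lambda_k}{s+\lambda_k}.$$

Then $|B|=1$ on the line, and $B\Delta$ is an entire function without zeros in $\operatorname{Re}s\ge-\bar\sigma$.

Let $\psi(\cdot,\zeta)$ solve $L\psi=\zeta\psi$ with $\psi(1,\zeta)=a_2$ and $\psi'(1,\zeta)=-a_1$. For any $\rho\ge2\Lambda$, define

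$$\kappa(z):=\frac1{2\pi i}\oint_{|\zeta|=\rho^2}B(\zeta)\psi(z,\zeta)\,d\zeta=\sum_{\lambda_k<\bar\sigma}\psi(z,-\lambda_k)\operatorname*{Res}_{-\lambda_k}B.$$

Each $\psi(\cdot,-\lambda_k)$ is a real eigenfunction of $A$, and Green's formula gives

$$\int_0^1r\,\psi(\cdot,-\lambda_k)\varphi(\cdot,s)\,dz=\frac{\Delta(s)}{s+\lambda_k}.$$

The partial fraction expansion of $B$ therefore yields

$$B(s)\Delta(s)=\Delta(s)+\int_0^1r\kappa\,\varphi(\cdot,s)\,dz.\tag{4.15}$$

On the circle $|\zeta|=\rho^2$ we have $|B|\le\exp(C\Lambda^3/\rho^2)$ and $|\psi(z,\zeta)|\le Ce^{C\rho(1-z)}$. Given $d\in(0,1]$, choose $\rho=2\Lambda d^{-1/3}$. For all $j\ge0$ we obtain

$$\max_{[1-d,1]}|(L+2\bar\sigma)^j\kappa|\le C\big(8\Lambda^2d^{-2/3}\big)^{j+1}\exp\big(C\Lambda d^{2/3}\big).\tag{4.16}$$

*Step 3: Replacing the integral by point values.* We use a geometric mesh with varying orders, an idea borrowed from $hp$ approximation [7]. Let $\gamma\in(0,1/2]$ and $d_j:=(1-\gamma)^j$. Split $[0,1]$ into the inner intervals $I_j=[1-d_j,1-d_{j+1}]$, $0\le j<J$, and the last interval $[1-d_J,1]$. The parameters $\gamma$ and $J\ge0$ are chosen below. We will use the inequality

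$$\frac{t^{2M}}{(2M)!}\le e^{et-2M},\qquad t\ge0.\tag{4.17}$$

On an inner interval $I_j$, replace $\varphi(\cdot,s)$ in (4.15) by its Taylor polynomial (4.5) of order $M_j$ at $a=1-d_{j+1}$. The integral over $I_j$ becomes $U_0(s)\varphi(a,s)+U_1(s)\varphi'(a,s)$, with real polynomials of degree less than $M_j$. Write $d=d_j$. By (4.4), (4.14), (4.16) and (4.17), the error divided by $|\Delta(s)|$ is, on the line, at most

$$C\Lambda^6d^{1/3}\exp\Big(C\Lambda d^{2/3}-2M_j+(C\gamma-c)\,d\sqrt{|s|}\Big).$$

These constants do not depend on $\gamma$. Fix $\gamma$ so that $C\gamma\le c$.

On the last interval we approximate the other factor. Replace $\kappa$ by its Taylor polynomial $\tilde\kappa$ of order $n$ at $1-d_J$, taken with $\beta=2\bar\sigma$. Let $\tilde\kappa_i=(L+2\bar\sigma)^i\tilde\kappa$, so that $\tilde\kappa_n=0$. Repeated use of Green's formula gives

$$\int_{1-d_J}^1r\tilde\kappa\,\varphi\,dz=\sum_{i<n}\frac{\big[\tilde\kappa_i\varphi'-\tilde\kappa_i'\varphi\big]_{1-d_J}^{1}}{(s+2\bar\sigma)^{i+1}}.\tag{4.18}$$

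If $J=0$, the terms at $z=0$ vanish. Indeed, $\tilde\kappa_i$ then has the same Cauchy data at $0$ as $(L+2\bar\sigma)^i\kappa$, which is a combination of eigenfunctions. The error of this replacement is again estimated by (4.4), (4.14), (4.16) and (4.17).

We conclude that there is a constant $C_1$ such that, on the line, the error from each interval divided by $|\Delta(s)|$ is at most

$$C_1\Lambda^6d^{1/3}\exp\big(C_1\Lambda d^{2/3}-2M\big).\tag{4.19}$$

Here $(d,M)=(d_j,M_j)$ for an inner interval, and $(d,M)=(d_J,n)$ for the last one.

Take $M_j=\lceil C_1\Lambda d_j^{2/3}+4\ln\Lambda\rceil$. The bounds (4.19) for the inner intervals then sum to at most $C\Lambda^{-2}$. The choice of $J$ depends on $n$.

- If $n\ge\sqrt\Lambda$, let $J\ge0$ be the least integer with $C_1\Lambda d_J^{2/3}\le n$. The last bound is at most $C_1\Lambda^6e^{-\sqrt\Lambda}$. For $j<J$ we have $M_j+2(n+1)\le C\Lambda d_j^{2/3}$.
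- If $n<\sqrt\Lambda$, let $J$ be the least integer with $d_J\le\Lambda^{-21}$. The last bound is at most $C/\Lambda$, and $J\le C\ln\Lambda$.

In both cases, since $\Lambda$ is large, the total error on the line is at most $|\Delta(s)|/4$, and

$$\sum_{j<J}\big(M_j+2(n+1)\big)\le C\Lambda.\tag{4.20}$$

*Step 4: Placing the sensors.* Multiply the resulting approximation of (4.15) by $Q(s):=(s+2\bar\sigma)^n$. We obtain $Q\Delta$ plus terms of the form $U_0\varphi(a,s)+U_1\varphi'(a,s)$. At $a=1-d_{j+1}$, with $j<J$, the degrees are less than $M_j+n$. At $a=1$, they are less than $n$.

At each point $a=1-d_{j+1}$, apply Lemma 4.2 with $k=n+1$ and $\nu=\lceil(M_j+n)/(n+1)\rceil$. Since $a<1$, (4.14) shows that the error divided by $Q\Delta$ tends to $0$ uniformly on the line as $\varepsilon\to0$. By (4.20), these clusters use at most $C_2\Lambda/(n+1)$ sensors in total.

At $a=1$, one more sensor suffices. Define

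$$(Y,Y_\varepsilon)=\begin{cases}\big(\varphi(1,s),\ \varphi(1-\varepsilon,s)\big),&a_2\ne0,\\[2pt]\big(\varphi'(1,s),\ \varepsilon^{-1}(\Delta(s)/a_1-\varphi(1-\varepsilon,s))\big),&a_2=0.\end{cases}$$

The terms at $a=1$ are combinations of $\Delta$ and $Y$ with coefficients of degree less than $n$. Replace $Y$ by $Y_\varepsilon$. On the line, $(Y-Y_\varepsilon)/\Delta$ tends to $0$ locally uniformly. By (4.2), it is $O(|s|^{1/2})$ uniformly in $\varepsilon$. Its coefficient divided by $Q$ is $O(1/|s|)$. Hence this error divided by $Q\Delta$ also tends to $0$ uniformly on the line.

For small $\varepsilon$ we obtain a function $F$ of the form (2.5), with at most (4.13) sensors, such that

$$\Big|\frac F{QB\Delta}-1\Big|\le\frac12\qquad\text{for }\operatorname{Re}s=-\bar\sigma.$$

The function inside the modulus is analytic for $\operatorname{Re}s\ge-\bar\sigma$, and it tends to $0$ at infinity by (4.3). By the maximum principle, the inequality holds on the whole half-plane. Hence $F$ has no zero there, and Proposition 2.2(a) applies. ◁

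**Discussion of the proofs:** Two features deserve comment.

**1)** The terms of (2.5) can cancel to arbitrarily high order, so inserting an asymptotic formula for $\varphi$ into (2.5) gives no uniform information. The proof of Theorem 3.1 counts sign changes instead. This count does not depend on the size of the gains.

**2)** The design works because the bound (4.16) on the kernel falls from $e^{C\Lambda}$ to about $\exp(C\Lambda d^{2/3})$ at distance $d$ from the actuator. The leading terms of the orders $M_j$ therefore form a geometric series, and no logarithmic factor is lost.

## 5. Illustrative Example

Consider the example of [9],

$$\frac{\partial x}{\partial t}=p\,x''+qx,\qquad x(t,0)=0,\qquad x(t,1)=u(t),$$

with constants $p>0$ and $q\in\mathbb R$. Here $\lambda_k=p\pi^2k^2-q$. A classical zero-counting argument for exponential polynomials (see [15]) gives an explicit form of Theorem 3.1:

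$$\sigma^*(N,n)\le\lambda_{\bar m},\qquad\bar m:=(N+1)(2n+1).\tag{5.1}$$

To prove this, put $s=q-p\omega^2$. Then $\omega F$ is a constant multiple of

$$f(\omega)=P_0(s)\sin\omega-\sum_{j=1}^NP_j(s)\sin(z_j\omega).$$

Suppose that a rate greater than $\lambda_{\bar m}$ is achieved. By Proposition 2.2(b), the only zero of $f$ with $|\operatorname{Re}\omega|\le\bar m\pi$ is a simple zero at the origin. Choose the sign of $f$ so that $f>0$ on $(0,\bar m\pi]$.

On the half-strip $0\le\operatorname{Re}\omega\le\bar m\pi$, $\operatorname{Im}\omega\ge0$, $\omega\neq0$, a continuous argument of $f$ equals $0$ on the bottom side and $\pi/2$ on the left side. Since $f$ is asymptotic to a constant multiple of $\omega^{2n}e^{-i\omega}$, the argument tends to $\pi/2-\bar m\pi$ along the right side. Hence the even function $t\mapsto\operatorname{Re}f(\bar m\pi+it)$, which is non-zero at $t=0$, has at least $2\bar m-2$ real zeros.

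On the other hand, this function is a real combination of $t^ke^{\pm z_jt}$ with $k\le2n$ and of $t^ke^{\pm t}$ with $k<2n$. The terms $t^{2n}e^{\pm t}$ are absent because $\sin(\bar m\pi)=0$. There are at most $2\bar m-2$ functions in this list, so Rolle's theorem allows at most $2\bar m-3$ real zeros. This contradiction proves (5.1).

For $n=0$, equality holds in (5.1). Write

$$2^N\sin\vartheta\,(1+\cos\vartheta)^N=\sin\big((N+1)\vartheta\big)+\sum_{j=1}^N\gamma_j\sin(j\vartheta),$$

and use the feedback $u=-\sum_j\gamma_j\,x(\tau_i,j/(N+1))$. Then $f$ is the left-hand side with $\vartheta=\omega/(N+1)$. Its zeros are the multiples of $(N+1)\pi$, and the zero at the origin is simple. Hence every rate below $\lambda_{N+1}$ is achieved.

In particular, the one-sensor law $u(t)=-2x(\tau_i,1/2)$ is exponentially stabilizing under sufficiently fine sampling whenever $q<4p\pi^2$. This covers the range for which [9] uses its one-mode integral feedback.

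## 6. Concluding Remarks

For linear controllers with constant gains that tolerate every sufficiently fine sampling schedule, the number of modes that can be moved is of order $N(n+1)$. The full-state measurement in [9] can therefore be replaced by $O(m)$ point values without any observer, by one point value and $O(m)$ controller states, or by any combination in between. The order of the product cannot be improved.

Two questions are not settled here. The first is the value of the best constants in Theorems 3.1 and 3.2. The second is how the trade-off changes when the gains are bounded, or when a minimum sensor spacing or sampling period is prescribed.

## References

[1] A. Azouani and E. S. Titi, "Feedback Control of Nonlinear Dissipative Systems by Finite Determining Parameters – A Reaction-Diffusion Paradigm", arXiv:1301.6992.

[2] A. Balogh and M. Krstic, "Infinite Dimensional Backstepping-Style Feedback Transformations for a Heat Equation with an Arbitrary Level of Instability", *European Journal of Control*, 8, 2002.

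[3] F. M. Brasch and J. B. Pearson, "Pole Placement Using Dynamic Compensators", *IEEE Transactions on Automatic Control*, 15, 1970.

[4] R. F. Curtain, "Finite Dimensional Compensators for Parabolic Distributed Systems with Unbounded Control and Observation", *SIAM Journal on Control and Optimization*, 22, 1984.

[5] E. Fridman and A. Blighovsky, "Robust Sampled-Data Control of a Class of Semilinear Parabolic Systems", *Automatica*, 48, 2012.

[6] L. Grüne and T. Meurer, "Finite-Dimensional Output Stabilization for a Class of Linear Distributed Parameter Systems – A Small-Gain Approach", arXiv:2104.06102.

[7] W. Gui and I. Babuška, "The h, p and h-p Versions of the Finite Element Method in 1 Dimension", *Numerische Mathematik*, 49, 1986.

[8] I. Karafyllis, T. Ahmed-Ali and F. Giri, "Sampled-Data Observers for 1-D Parabolic PDEs with Non-Local Outputs", arXiv:1901.02434.

[9] I. Karafyllis and M. Krstic, "Sampled-Data Boundary Feedback Control of 1-D Parabolic PDEs", *Automatica*, 87, 2018. Numbering refers to arXiv:1701.01955.

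[10] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

[11] R. Katz and E. Fridman, "Finite-Dimensional Control of the Heat Equation: Dirichlet Actuation and Point Measurement", *European Journal of Control*, 62, 2021.

[12] V. L. Kharitonov, S.-I. Niculescu, J. Moreno and W. Michiels, "Static Output Feedback Stabilization: Necessary Conditions for Multiple Delay Controllers", *IEEE Transactions on Automatic Control*, 50, 2005.

[13] H. Lhachemi and C. Prieur, "Finite-Dimensional Observer-Based Boundary Stabilization of Reaction-Diffusion Equations with Either a Dirichlet or Neumann Boundary Measurement", *Automatica*, 135, 2022.

[14] A. Lunardi, *Analytic Semigroups and Optimal Regularity in Parabolic Problems*, Birkhäuser, 1995.

[15] G. Pólya and G. Szegő, *Problems and Theorems in Analysis*, Vols. I and II, Springer, 1972 and 1976.

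[16] B. Rathnayake, M. Diagne and I. Karafyllis, "Sampled-Data and Event-Triggered Boundary Control of a Class of Reaction-Diffusion PDEs with Collocated Sensing and Actuation", arXiv:2108.03461.

## Appendix

**Proof of Lemma 4.1:** (i) Let $\rho=\sqrt{|s|}\ge2$. Put $e=|\varphi'|^2+\rho^2|\varphi|^2$ and $E(z)=\int_0^ze$. Equation (4.1) gives $|e'|\le C\rho e$ and

$$\varphi'\bar\varphi=\int_0^z\big(|\varphi'|^2+sr|\varphi|^2\big).$$

Since $|\arg s|\le2\pi/3$, it follows that $|\varphi'\varphi|\ge cE$. Hence $E'\ge2\rho|\varphi'\varphi|\ge c\rho E$. The bound on $e'$ gives $e(z)\le C\rho E(\min(z+1/\rho,1))$. Combining these inequalities,

$$e(z)\le C\rho\exp\big(-c\rho(1-z)\big)\,|\varphi(1,s)\varphi'(1,s)|.$$

At $z=1$, this shows that $|\varphi'(1,s)|$ and $\rho|\varphi(1,s)|$ are comparable. Therefore $|\Delta(s)|\ge c|\varphi(1,s)|$ for large $\rho$, and (4.2) follows.

(ii) Start with the solution $\chi$ that equals $\exp(-\omega\sqrt{r(1)}\,z)$ for $z\ge1$. Put $e=|\chi'|^2+|\omega\chi|^2$. Then $|e'|\le C|\omega|e$ and

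$$-\chi'\bar\chi=\int_z^\infty\big(|\chi'|^2+\omega^2r|\chi|^2\big).$$

Thus $|\chi'\chi|\ge c\int_z^\infty e\ge c\,e(z)/|\omega|$. It follows that $\chi$ and $\chi'$ have no zeros and that $c|\omega|\le|\theta|\le C|\omega|$. By (4.1), the Wronskian with $\varphi$ is non-zero at $z=0$, so $\chi$ can be normalized as stated.

For $\omega>0$, the same identity gives $\theta>0$, and hence the normalized $\chi$ is positive. Finally, Green's formula for two values of $\omega$ gives

$$\theta_\omega(z,\omega)=2\omega\int_z^\infty r(t)\frac{\chi(t,\omega)^2}{\chi(z,\omega)^2}\,dt\ge c\,\omega\int_z^\infty e^{-C\omega(t-z)}dt\ge c_0.\qquad◁$$

**Proof of Lemma 4.3:** Let $0<s_0<\dots<s_k$ and $\varphi_i=\varphi(\cdot,s_i)$. We first show by induction that a non-trivial combination $f=\sum_{i=0}^k\alpha_i\varphi_i$ has at most $k$ zeros in $(0,\infty)$.

For $k=0$, this holds because $\varphi_0>0$. Suppose that $k\ge1$ and that $f$ has $k+1$ zeros. By Rolle's theorem, $f'\varphi_0-f\varphi_0'$ has $k$ positive zeros, and it also vanishes at $0$. Its derivative $r\varphi_0\sum_{i\ge1}\alpha_i(s_i-s_0)\varphi_i$ therefore has $k$ positive zeros. By induction, $\alpha_i=0$ for $i\ge1$, and then $\alpha_0=0$.

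It follows that $\det[\varphi(t_j,s_i)]$ is non-zero, and hence of constant sign, on the set $0<t_0<\dots<t_k$.

Lemma 4.2, applied with $k=1$ and $\nu=n+1$ to each term of (2.5), shows that $F$ is a pointwise limit of real sums $\sum_{j=1}^Dc_j\varphi(t_j,s)$ with $t_j>0$. A finite strict alternation of signs persists under such an approximation. It therefore suffices to prove the lemma for these sums.

For such a sum, the function in the statement is $\int\varphi(z,s)\,d\Theta(z)$, where $\Theta$ consists of at most $D$ atoms and the density $-r\mu$ on $I$. The non-zero atoms and the pieces into which they cut $I$ form ordered disjoint sets $B_0,\dots,B_k$ with $k\le2D$. On each of them, $\Theta$ is non-zero and has one sign.

If the function vanished at $k+1$ points $s_i>0$, the columns of the matrix $[\int_{B_j}\varphi(z,s_i)\,d\Theta]$ would sum to zero. But its determinant equals

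$$\int_{B_0\times\dots\times B_k}\det[\varphi(t_j,s_i)]\,d\Theta(t_0)\cdots d\Theta(t_k)\ne0.$$

Hence there are at most $2D$ positive zeros. ◁

**Proof of Proposition 2.2:** We work in the original variables. There, (4.2) and (4.3) hold for large $s$ with $|\arg s|\le3\pi/5$. In this proof, constants may also depend on the controller and on $\sigma$.

(a) We follow the small-gain approach of [9]. By (4.3), there exist $\sigma_1>\sigma$ and a small $\epsilon>0$ such that $F$ has no zero in the closed sector $\Sigma=\{|\arg(s+\sigma_1)|\le\pi/2+\epsilon\}$.

Let $Y=(y,w)$, $U=(u,\dot w)$ and $\rho_0=\|x_0\|_\infty+|w_0|$. Write (2.3) as $U=K(Y+v)$, where $v(t)=Y(\tau_i)-Y(t)$ on $[\tau_i,\tau_{i+1})$. Regard the locally bounded function $v$ as an external input. By causality, it may be set to zero after any given time when Laplace transforms are taken. The transformed equations are

$$\hat x=(s+A)^{-1}x_0+\frac{\varphi(\cdot,s)}{\Delta(s)}\hat u,\qquad\hat Y=\hat Y_{\rm free}+\Pi(s)\hat U,\qquad\hat U=K(\hat Y+\hat v).$$

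Here $\Pi=\operatorname{diag}(\vec\varphi/\Delta,\ s^{-1}I_n)$, and $\hat Y_{\rm free}$ collects the contributions of $x_0$ and $w_0$.

The solution operator of these equations is analytic on $\Sigma$. To see this, write $\hat x=\xi\varphi+\hat x_p$ with $\xi\in\mathbb C$, where $\hat x_p$ solves $(s-L)\hat x_p=x_0$ with zero Cauchy data at $z=0$. The equations become a linear system for $(\xi,\hat w)$ with matrix $\mathcal M(s)$ and entire coefficients.

For large $s\in\Sigma$ we use the standard resolvent estimate $\|(s+A)^{-1}x_0\|_\infty\le C\|x_0\|_\infty/|s|$ (see [14, Section 3.1]). By (4.2),

$$\|\varphi/\Delta\|_\infty\le C,\qquad\|\varphi/\Delta\|_r\le C|s|^{-1/4},\qquad s\Pi(s)=\Pi_\infty+O(1/|s|)$$

for a constant matrix $\Pi_\infty$. Consequently:

- the response to the initial data is $O(\rho_0/|s|)$;
- the transfer function from $v$ to $Y$ is $\Pi_\infty K/s+O(|s|^{-2})$;
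- the transfer function from $v$ to $x$ is $O(|s|^{-1/4})$ in the norm $\|\cdot\|_r$.

Inversion along a sectorial contour gives $Y=Y_0+\mathcal Y*v$ and $x=X_0+\mathcal X*v$, where

$$|Y_0(t)|+\|X_0(t)\|_r\le C\rho_0e^{-\sigma_1t},\qquad|\mathcal Y(t)|+|\dot{\mathcal Y}(t)|+t^{3/4}\|\mathcal X(t)\|_r\le Ce^{-\sigma_1t}.$$

Let $\bar v(t)=\sup_{\tau\le t}e^{\sigma\tau}|v(\tau)|$. The derivative of $\mathcal Y*v$ equals $\mathcal Y(0^+)v+\dot{\mathcal Y}*v$, so it is bounded by $Ce^{-\sigma t}\bar v(t)$. For $T\le1$, the definition of $v$ now gives

$$\bar v(t)\le C\rho_0+CT\,\bar v(t).$$

If $CT\le1/2$, then $\bar v\le2C\rho_0$. Estimate (2.4) follows from the two convolution formulas.

(b) Consider periodic sampling with period $h$. By Green's formula, the Fourier coefficients of $\varphi(\cdot,s)$ are $g_k\Delta(s)/(s+\lambda_k)$. In particular, $g_k/\lambda_k\to0$. Let $\varphi_h(\cdot,s)$ have the Fourier coefficients

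$$\Delta(s)\,\frac{g_k(1-e^{-\lambda_kh})}{\lambda_k(e^{sh}-e^{-\lambda_kh})},$$

interpreted as a limit if $\lambda_k=0$. On any fixed disc, these are analytic in $s$ for small $h$, because $\Delta(-\lambda_k)=0$. By the modal equations, the constant input $\Delta(s)$ takes the state $\varphi_h$ to $e^{sh}\varphi_h$ in time $h$.

The coefficients of $e^{sh}\varphi_h-\varphi$ are

$$\Delta(s)\frac{g_k}{\lambda_k}\Big(\frac s{s+\lambda_k}-\frac{e^{sh}-1}{e^{(s+\lambda_k)h}-1}\Big).$$

Each of them tends to $0$ uniformly on the disc as $h\to0$. For large $k$, they are bounded by $C/\lambda_k$ uniformly in $h\le1$. By (2.2), $\varphi_h\to\varphi$ in $C^0([0,1])$, uniformly on the disc.

Let $\mathcal M_h$ be obtained from $\mathcal M$ by replacing $\varphi(z_j,s)$ with $\varphi_h(z_j,s)$ and $sI_n$ with $h^{-1}(e^{sh}-1)I_n$. Then $\det\mathcal M_h\to F$ locally uniformly, and $F\not\equiv0$ by (4.3).

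Suppose that $F$ has a zero with real part greater than $-\sigma$. By Hurwitz's theorem, for all small $h$ the matrix $\mathcal M_h$ has a null vector $(\xi,w_0)\ne0$ at a nearby point $s_h$ with $\operatorname{Re}s_h>-\sigma$. The non-zero state $(\xi\varphi_h(\cdot,s_h),w_0)$ is multiplied by $e^{s_hh}$ in each sampling period. Its real part or its imaginary part therefore violates (2.4). ◁
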